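\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{bm}

\newcommand{\s}{\bm{\varSigma}}
\newcommand{\sss}{\bm{S}}
\newcommand{\zz}{\bm{Z}}
\newcommand{\yy}{\bm{Y}}
\newcommand{\ww}{\bm{W}}
\newcommand{\hh}{\bm{h}}
\newcommand{\eop}{\hfill\rule{5pt}{10pt}\medskip}
\providecommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}

\title{An elementary proof of the dominance of the modified
estimator of contribution rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for Sheena's theorem that a suitable reweighting of
the sample contribution rates reduces the entropy risk of the associated
covariance estimator under an elliptically contoured distribution. The
original proof rests on the joint density of the sample eigenvalues and
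eigenvectors and on the Stein--Haff identity. The present proof needs
neither, and it involves no differentiation. It compares the least squares
residual of the data matrix with that of a contracted and perturbed copy
which has the same distribution.
\end{abstract}
\noindent
MSC(2020) {\it Subject Classification}: Primary 62H12; Secondary 62H25

\section{Introduction}
Let $\lambda_1\geq\cdots\geq\lambda_p>0$ be the eigenvalues of a covariance
matrix $\s$. The share of the total variance carried by the $i$th principal
component,
$$
\tau_i=\lambda_i/\tr\s,\qquad i=1,\ldots,p,
$$
is called its contribution rate. The usual estimator of $\tau_i$ is the same
ratio $d_i$ computed from the sample covariance matrix. Since the $d_i$'s tend
to be too widely spread, Sheena (2011) proposed the estimators $\beta_id_i$
with nondecreasing weights $\beta_i$. The main theorem of that paper (its
Theorem 2) gives three conditions on the weights under which the new rates,
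combined with the sample eigenvectors, dominate the usual ones under the
entropy loss.

Sheena's proof, the only one known to us, has two parts. The first obtains the
joint density of the sample rates and eigenvectors from the Jacobians of the
singular value and spectral decompositions, and thereby reduces the problem to
the normal case. The second applies the Stein--Haff identity for orthogonally
equivariant estimators and bounds the resulting unbiased estimate of the risk
difference. That identity is a substantial result in itself. It is proved by
integration by parts, either over the positive definite matrices with the help
of the derivatives of the spectral decomposition, or against the eigenvalue
density. See Haff (1979), Dey and Srinivasan (1985) and Sheena (1995), and see
Kubokawa and Srivastava (1999) for the elliptical case.

The aim of this paper is to prove the whole theorem from least squares and
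elementary properties of the normal distribution. The coefficients in Sheena's
conditions come from
$$
\sum_{i=k+1}^p(n+p+1-2i)=(n-k)(p-k),
$$
the number of residual degrees of freedom when $p-k$ columns of an $n\times p$
matrix are regressed on the other $k$ columns. One regression of this kind
does the work of the Stein--Haff identity.

The devices we use have their own history. Bounding the smallest roots of a
noncentral problem through a central problem of smaller size, which is the
idea of Lemma \ref{noise}, is classical in tests of dimensionality; see e.g.\
Schott (1984). A perturbation that preserves the distribution, here an
Ornstein--Uhlenbeck step, is the starting point of Stein's method; see Stein
(1986) and Barbour (1990). The inequalities of Lemma \ref{tail} can also be
read off from the Stein--Haff identity, so our contribution is their direct
derivation. For a related bound on the degrees of freedom of reduced rank
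regression, obtained by differentiating the singular value decomposition, see
Mukherjee et al.\ (2015) and Hansen (2017). The plan of passing to the normal
case and the treatment of the logarithmic term are taken from Sheena (2011).

In the next section we first fix the model, then prove two lemmas on
residuals, and finally deduce the theorem.

\section{Main Result}
\subsection{Framework}
\label{framework}
Let $n\geq p\geq 2$, and let the $n\times p$ random matrix $\zz$ have the
Lebesgue density
\begin{equation}
\label{model}
f(\tr\zz'\zz\s^{-1})\,|\s|^{-n/2},
\end{equation}
where $\s$ is an arbitrary positive definite matrix. Nothing further is
assumed about $f$. Write
$$
\sss=\zz'\zz=\sum_{i=1}^p l_i\hh_i\hh_i',\qquad t=\tr\sss,\qquad d_i=l_i/t,
$$
where $\hh_1,\ldots,\hh_p$ are orthonormal and, with probability one,
$l_1>\cdots>l_p>0$. For positive constants $\beta_1,\ldots,\beta_p$, the
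estimators to be compared are
$$
\hat{\s}^*=\sum_{i=1}^p\beta_id_i\hh_i\hh_i',\qquad
\hat{\s}^0=\sum_{i=1}^p d_i\hh_i\hh_i',
$$
and the loss is
$$
L(\hat{\s},\s)=\tr(\hat{\s}\s^{-1})-\log|\hat{\s}\s^{-1}|-p.
$$
We put $\norm{\bm{A}}^2=\tr\bm{A}'\bm{A}$ and
$$
q_k=\sum_{i>k}l_i\,\hh_i'\s^{-1}\hh_i,\qquad \nu_k=(n-k)(p-k),
\qquad 0\leq k\leq p.
$$
In particular $q_0=\norm{\zz\s^{-1/2}}^2$ and $q_p=\nu_p=0$.

By \eqref{model}, $\zz\s^{-1/2}$ is spherically distributed in $R^{np}$. Hence
$\zz=\sqrt{q_0}\,\bm{U}\s^{1/2}$, where $\bm{U}$ is uniform on the unit sphere
and independent of $q_0$. Rescaling $\zz$ changes neither estimator, so both
are functions of $\bm{U}$ and their risks do not depend on $f$. {\it From now
on we may therefore assume that the rows of $\zz$ are independent
$N_p(\bm{0},\s)$ vectors.} Then $q_0\sim\chi^2_{np}$ and $E[1/q_0]=1/(np-2)$.
Since $q_0/t=\norm{\bm{U}\s^{1/2}}^{-2}$ is bounded and independent of $q_0$,
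we have $E[1/t]=E[q_0/t]\,E[1/q_0]<\infty$, that is,
\begin{equation}
\label{total}
E[q_0/t]=(\nu_0-2)\,E[1/t].
\end{equation}

\subsection{Residuals of a Low Rank Approximation}
Fix $k$ with $1\leq k\leq p-1$. For an $n\times p$ matrix $\yy$ let
$$
g(\yy)=\min_{\rank\bm{M}\leq k}\norm{\yy-\bm{M}}^2.
$$
By the least squares property of principal components (Eckart and Young
(1936)), $g(\yy)$ is the sum of the $p-k$ smallest eigenvalues of $\yy'\yy$.

\begin{Lem}
\label{noise}
Let $\yy$ be fixed, and let the $n\times p$ matrix $\ww$ have independent
normal entries with mean $0$ and variance $\varepsilon>0$. Then
$$
E[g(\yy+\ww)]\leq g(\yy)+\varepsilon\nu_k.
$$
\end{Lem}
{\it Proof} \ Multiplication on the right by a fixed orthogonal matrix
preserves both $g$ and the distribution of $\ww$, so we may assume that
$\yy'\yy$ is diagonal with nonincreasing entries. Split $\yy=(\yy_1,\yy_2)$
and $\ww=(\ww_1,\ww_2)$ after the $k$th column; then $g(\yy)=\norm{\yy_2}^2$.
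Let $\bm{P}$ be the orthogonal projection onto the column space of
$\yy_1+\ww_1$. It has rank $k$ with probability one, and the choice
$\bm{M}=\bm{P}(\yy+\ww)$ gives
$$
g(\yy+\ww)\leq\norm{(\bm{I}_n-\bm{P})(\yy_2+\ww_2)}^2.
$$
Given $\ww_1$, the right side has mean
$\norm{(\bm{I}_n-\bm{P})\yy_2}^2+\varepsilon(n-k)(p-k)$, which is at most
$\norm{\yy_2}^2+\varepsilon\nu_k$. \eop

\begin{Lem}
\label{tail}
If the rows of $\zz$ are independent $N_p(\bm{0},\s)$ vectors, then
$$
\text{(i)}\quad E[q_k]\leq\nu_k,\qquad\qquad
\text{(ii)}\quad E[q_k/t]\leq\nu_k\,E[1/t].
$$
\end{Lem}
{\it Proof} \ (i) Take $0<\varepsilon<\lambda_p$, and put
$$
\bm{B}=(\bm{I}_p-\varepsilon\s^{-1})^{1/2},\qquad
\bm{R}=\zz\sum_{i>k}\hh_i\hh_i'.
$$
Since $(\zz-\bm{R})\bm{B}$ has rank at most $k$ and
$\bm{R}'\bm{R}=\sum_{i>k}l_i\hh_i\hh_i'$,
\begin{equation}
\label{contract}
g(\zz\bm{B})\leq\norm{\bm{R}\bm{B}}^2=g(\zz)-\varepsilon q_k.
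\end{equation}
Let $\ww$ be as in Lemma \ref{noise} and independent of $\zz$. The rows of
$\zz\bm{B}$ have covariance matrix $\s-\varepsilon\bm{I}_p$, so
$\zz\bm{B}+\ww$ has the same distribution as $\zz$. Lemma \ref{noise}, applied
conditionally on $\zz$, and \eqref{contract} give
$$
E[g(\zz)]=E[g(\zz\bm{B}+\ww)]
\leq E[g(\zz)]-\varepsilon E[q_k]+\varepsilon\nu_k.
$$
As $E[g(\zz)]\leq E[t]<\infty$, this proves (i).

(ii) Let $s>0$. The density of $\zz$ multiplied by $e^{-st}$ is proportional
to the normal density in which $\s^{-1}$ is replaced by $\s^{-1}+2s\bm{I}_p$.
The same replacement turns $q_k$ into $q_k+2s\,g(\zz)$. Applying (i) to this
new normal distribution, we get
$$
E[q_k\,e^{-st}]\leq E[\{q_k+2s\,g(\zz)\}\,e^{-st}]\leq\nu_k\,E[e^{-st}].
$$
All terms are nonnegative, and integration over $0<s<\infty$ yields (ii). \eop

\subsection{Dominance of the Modified Estimator}
\begin{Thm}[Sheena (2011), Theorem 2]
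\label{dominance}
Suppose that, for some $m$ with $1\leq m\leq p-1$,
\begin{align}
\label{C1}
&0<\beta_1\leq\cdots\leq\beta_m\leq 1\leq\beta_{m+1}\leq\cdots\leq\beta_p,\\
\label{C2}
&\sum_{i=1}^m(n+p-1-2i)(\beta_i-1)
 +\sum_{i=m+1}^p(n+p+1-2i)(\beta_i-1)\leq 0,\\
\label{C3}
&\sum_{i=1}^p\beta_i^{-1}\leq p.
\end{align}
Then, for every $f$ and $\s$ in \eqref{model},
$$
E[L(\hat{\s}^*,\s)]\leq E[L(\hat{\s}^0,\s)].
$$
The inequality is strict unless all $\beta_i=1$, in which case the two
estimators coincide.
\end{Thm}
{\it Proof} \ By Section \ref{framework} it suffices to treat the normal case.
Put $c_i=\beta_i-1$. Then
$L(\hat{\s}^*,\s)-L(\hat{\s}^0,\s)=\Delta-\sum_i\log\beta_i$, where
$$
\Delta=\sum_{i=1}^p c_i\,\frac{q_{i-1}-q_i}{t}
=c_1\frac{q_0}{t}+\sum_{k=1}^{p-1}(c_{k+1}-c_k)\frac{q_k}{t}.
$$
The differences $c_{k+1}-c_k$ are nonnegative by \eqref{C1}. From
\eqref{total}, Lemma \ref{tail} (ii) and $\nu_{i-1}-\nu_i=n+p+1-2i$, we obtain
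\begin{equation}
\label{bound}
\begin{split}
\frac{E[\Delta]}{E[1/t]}
&\leq c_1(\nu_0-2)+\sum_{k=1}^{p-1}(c_{k+1}-c_k)\nu_k\\
&=\sum_{i=1}^p(n+p+1-2i)c_i-2c_1.
\end{split}
\end{equation}
The last expression is the left side of \eqref{C2} plus $2\sum_{i=2}^m c_i$,
and both of these are nonpositive. Thus $E[\Delta]\leq0$. By \eqref{C3},
$$
\sum_{i=1}^p\log\beta_i\geq\sum_{i=1}^p(1-\beta_i^{-1})\geq0,
$$
where the first inequality is strict unless all $\beta_i=1$. Hence the
expected difference of the losses is negative apart from that case.

For strictness it only remains to note that the risk of $\hat{\s}^0$ is
finite. Its loss is $q_0/t-\log|\sss\s^{-1}|+p\log t-p$. This is integrable,
because $\lambda_pq_0\leq t\leq\lambda_1q_0$ and because $|\sss\s^{-1}|$ is a
product of $\chi^2$ variables with $n,\ldots,n-p+1$ degrees of freedom (apply
the Gram--Schmidt process to the columns of $\zz\s^{-1/2}$). \eop

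\section{Conclusion}
Two points may be drawn from the proof.
\begin{enumerate}
\item The dominance comes from a balance between two operations. Contracting
the data lowers the residual sum of squares by at least $\varepsilon q_k$, and
adding noise raises its mean by at most $\varepsilon(n-k)(p-k)$. Together they
leave the distribution unchanged, so $E[q_k]\leq(n-k)(p-k)$.
\item The argument needs less than \eqref{C1}--\eqref{C3}. By \eqref{bound},
the risk of $\hat{\s}^*$ is at most that of $\hat{\s}^0$ minus
$\sum_i\log\beta_i$ for all positive nondecreasing weights such that
$$
\sum_{i=1}^p(n+p+1-2i)(\beta_i-1)\leq2(\beta_1-1).
$$
Such weights give strict dominance as soon as $\prod_i\beta_i>1$.
\end{enumerate}

\end{document}
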